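# Reducing the Variance of All Quantile Estimators at Once: Sharp Limits for Variance-Reduction Techniques

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variance-reduction technique (VRT) for a quantile is usually tuned to one level $p$. This paper determines how much variance can be removed when a single simulation must serve every level between $p_0$ and $p_1$. We assume a continuous output distribution. The *gain* of a VRT is the smallest ratio, over these levels, of the asymptotic variance of crude Monte Carlo to that of the VRT, for equal numbers of outputs. Let $\Theta=\arcsin\sqrt{p_1}-\arcsin\sqrt{p_0}$. For stratified sampling with $k$ strata meeting the range, the supremum of the gain over all stratification variables and allocations is exactly $1/(k\sin^2(\Theta/k))$. For any unbiased estimator of the distribution function that uses $r$ nonnegatively weighted outputs per replication, corrected linearly by $D$ known expectations, the gain is below $4rD/\Theta^2$. As $rD\to\infty$, the best constant in place of 4 is 1 for importance sampling with stratification, $\pi^2/4$ if control variates are added, and 3 if dependent outputs are also allowed. The upper bounds hold for all auxiliary variables. The matching designs are idealized, as zero-variance importance sampling is.

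**Key Words and Phrases:** Antithetic variates, control variates, importance sampling, quantile, stratified sampling, variance reduction

## 1. INTRODUCTION

Let $X$ be a simulation output with continuous cumulative distribution function (CDF) $F$, and let $\xi_p=F^{-1}(p)$ be its $p$-quantile. Analysts often want many quantiles from the same run. A project planner may plot the completion date against the probability of meeting it, and a risk manager may report values-at-risk at several levels.

Chu and Nakayama [2012] construct asymptotically valid confidence intervals for $\xi_p$ under importance sampling (IS), stratified sampling (SS), antithetic variates (AV) and control variates (CV). The VRT affects the limiting width of their interval through a single constant $\psi_p$. In their experiments the change of measure, the strata and the control are all chosen anew for each $p$. For one level such tuning has no theoretical limit, since two strata separated at $\xi_p$ give $\psi_p=0$. We ask what can be achieved without retuning: *by what factor can one VRT reduce $\psi_p^2$ at all levels in a range?*

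Most earlier work on VRTs for quantiles treats one level. This includes Hsu and Nelson [1990] and Hesterberg and Nelson [1998] on CV, Avramidis and Wilson [1998] on correlation induction, Glynn [1996] and Glasserman et al. [2000] on IS and IS+SS, and Cannamela et al. [2008] on stratification by a surrogate model.

Some papers consider several targets. Bettels and Weber [2024] allocate IS effort among finitely many quantiles. Hesterberg [1995] and Owen and Zhou [2000] limit the harm that IS can do to an integrand for which it was not designed. Corlay and Pagès [2015] relate the worst-case variance of SS over Lipschitz integrands to quantization, but indicators lie outside their class. We know of no previous bound on the best simultaneous improvement for quantiles.

We obtain such bounds with sharp constants. For SS the answer is exact for every number of strata. It shows, for example, that two strata cannot improve all levels by a common factor exceeding 1, and that ten strata are needed to halve the width of every interval. This holds however closely the stratification variable is related to $X$.

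Section 2 reviews the variance constants and defines the gain. Section 3 gives bounds within a general framework. Sections 4 and 5 specialize to particular VRTs, Section 6 gives numerical values, and Section 7 concludes. All proofs are in the appendix.

## 2. REVIEW OF VARIANCE CONSTANTS

Let $\tilde F_n$ be a CDF estimator based on $n$ replications, with $\sqrt n(\tilde F_n(\xi_p)-p)$ asymptotically $N(0,\psi_p^2)$. Under the conditions of Chu and Nakayama [2012, Theorem 3.3], which include a positive density $f(\xi_p)$, their confidence interval has half width asymptotic to $z\psi_p/(f(\xi_p)\sqrt n)$, where $z$ is a normal critical value. Crude Monte Carlo (CMC) has $\psi_p=\sigma(p)\equiv\sqrt{p(1-p)}$.

Write $U=F(X)$, and let $I(\cdot)$ denote an indicator. For IS+SS, let stratum $i$ receive a fraction $\gamma_i>0$ of the samples. Let $P_i$, $E_i$ and $\mathrm{Var}_i$ refer to sampling within that stratum, and let $L$ be the likelihood ratio multiplied by the stratum's probability under the IS measure. The lower-tail and upper-tail estimators of Chu and Nakayama [2012, Theorems 4.1 and 4.2] have constants

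$$
\psi_p^2=\sum_i\frac{\mathrm{Var}_i[L\,I(U\le p)]}{\gamma_i},\qquad 
\psi_p'^2=\sum_i\frac{\mathrm{Var}_i[L\,I(U>p)]}{\gamma_i}. \tag{1}
$$

For SS alone, with stratification variable $Y$ and strata $S_i$, both reduce to

$$
\psi_p^2=\sum_i\frac{H_i(p)\,[H_i(1)-H_i(p)]}{\gamma_i},\qquad H_i(p)=P\{U\le p,\ Y\in S_i\}. \tag{2}
$$

Suppose that a replication produces $r$ outputs. For an interval $\mathcal R\subseteq(0,1)$ with endpoints $p_0<p_1$, define the *gains*

$$
G(p)=\frac{p(1-p)}{r\psi_p^2},\qquad G(\mathcal R)=\inf_{p\in\mathcal R}G(p).
$$

Thus $G(p)$ is the limiting squared ratio of the CMC half width to the VRT half width when both use the same number of outputs. Our main bounds depend on $\mathcal R$ only through its *angle*

$$
\Theta=\theta(p_1)-\theta(p_0),\qquad \theta(p)=\arcsin\sqrt p .
$$

## 3. BOUNDS FOR A GENERAL VRT

We call a VRT an *$(r,D)$-design* if it satisfies two assumptions.

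**ASSUMPTION V1.** *A replication yields a random function*

$$
W(x)=B+\sum_{j=1}^r L_j\,I(X_j\le x),
$$

*where $L_j\ge0$ and $E[W(x)]=F(x)$ for all $x$. The joint law of $B$, the $L_j$ and the $X_j$ is otherwise arbitrary.*

**ASSUMPTION V2.** *There is a linear space $\mathcal C$ of square-integrable random variables, containing the constants and of dimension at most $D$, such that for every $p$,*

$$
\psi_p^2=\inf_{C\in\mathcal C}E[(W(\xi_p)-C)^2].
$$

The space $\mathcal C$ holds the quantities whose means are known. The infimum lets the user choose the best control coefficients separately at each level.

CMC is a $(1,1)$-design, AV is a $(2,1)$-design, and CV with $m$ controls is a $(1,m+1)$-design. Each constant in (1), with $k$ strata, comes from a $(1,k)$-design: select stratum $i$ with probability $\gamma_i$, use the weight $L/\gamma_i$, and let the stratum indicators span $\mathcal C$. The upper-tail version has $B=1-L/\gamma_i$. Combinations of these methods are covered in the same way.

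**THEOREM 3.1.** *Every $(r,D)$-design satisfies*

$$
G(\mathcal R)\le\frac1{rD}\cot^2\frac{\Theta}{2rD}<\frac{4rD}{\Theta^2}.
$$

For $r=D=1$ and $\mathcal R=(0,1)$, the first bound equals 1 and CMC attains it. The next result gives the sharp constants for large designs. Let $G^*_{r,D}$ be the supremum of $G(\mathcal R)$ over all $(r,D)$-designs.

**THEOREM 3.2.** *Fix a continuous $F$ and a range $\mathcal R$.*

*(i) As $D\to\infty$, $\;G^*_{1,D}\sim\pi^2D/(4\Theta^2)$. A combination of SS and CV achieves this rate.*

*(ii) As $rD\to\infty$, $\;G^*_{r,D}\le(3+o(1))\,rD/\Theta^2$. Moreover, $G^*_{r,1}\sim3r/\Theta^2$ as $r\to\infty$.*

For $\mathcal R=(0,1)$, part (i) reads $G^*_{1,D}\sim D$. The best gain over all levels is then asymptotically the number of known expectations.

The designs that achieve these rates use $F$. They represent a perfect auxiliary variable, and their role is to show that the bounds cannot be improved.

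## 4. IMPORTANCE SAMPLING AND STRATIFIED SAMPLING

For SS the problem has an exact solution. Say that stratum $i$ *meets* $\mathcal R$ if $H_i(p_1)>H_i(p_0)$.

**THEOREM 4.1.** *Consider SS with any stratification variable and any allocation. If at most $k$ strata meet $\mathcal R$, then*

$$
G(\mathcal R)\le\frac1{k\sin^2(\Theta/k)}. \tag{3}
$$

*The right side is the supremum over such designs. It is approached by taking $Y=X$, cutting $\mathcal R$ into $k$ intervals of equal angle with equal allocations, and letting the allocation outside $\mathcal R$ tend to zero. For $\mathcal R=(0,1)$ it is attained.*

The main difficulty is that the conditional distributions of $X$ in different strata may overlap in any way. We assume no ordering among them.

Theorem 3.2(i) leaves room for IS to improve on SS by a factor of $\pi^2/4$. The next theorem shows that it does not, even if one switches freely between the two estimators in (1).

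**THEOREM 4.2.** *Consider IS+SS with $k$ strata in total, and compute $G(p)$ from $\min(\psi_p^2,\psi_p'^2)$.*

*(i) If $k=1$, then $G((0,1))\le1$ for every change of measure.*

*(ii) For fixed $\mathcal R$, the supremum of $G(\mathcal R)$ over all changes of measure, strata and allocations is asymptotic to $k/\Theta^2$ as $k\to\infty$.*

## 5. ANTITHETIC VARIATES AND CONTROL VARIATES

Used alone, AV and CV leave the marginal distribution of each output unchanged. The fraction of variance that they remove, $1-1/G(p)$, then has a bounded integral on the log-odds scale.

**THEOREM 5.1.** *The integral*

$$
\int_0^1\Big(1-\frac1{G(p)}\Big)\frac{dp}{p(1-p)}
$$

*is at most $4m$ for CV with $m$ square-integrable controls, and at most $2$ for AV. Neither constant can be lowered.*

Hence neither method has a gain above 1 on $(0,1)$. For CV the integrand is nonnegative, so a range of log-odds length $T>4m$ has $G(\mathcal R)\le T/(T-4m)$. For instance, no single control gives a gain of 1.8 on $[0.01,0.99]$.

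## 6. NUMERICAL VALUES

Table I evaluates (3). Large simultaneous gains are possible in one tail, but ranges that cover the body of the distribution allow little.

**Table I. Supremum of the gain of SS with $k$ strata meeting $\mathcal R$**

| $\mathcal R$ | $\Theta$ | $k=2$ | $k=3$ | $k=5$ | $k=20$ |
|---|---|---|---|---|---|
| $(0,1)$ | 1.571 | 1.00 | 1.33 | 2.09 | 8.12 |
| $[0.05,0.95]$ | 1.120 | 1.77 | 2.51 | 4.05 | 16.0 |
| $[0.8,1)$ | 0.464 | 9.47 | 14.1 | 23.3 | 93.1 |
| $[0.95,1)$ | 0.226 | 39.5 | 59.1 | 98.4 | 393 |

## 7. CONCLUDING REMARKS

For the designs studied here, the gain over a range of levels grows at most linearly in $rD$. The sharp constants 1, $\pi^2/4$ and 3 compare IS+SS, its combination with CV, and dependent sampling. For fixed $r\ge2$ and $D\to\infty$ we have only the upper bound 3, and the sharp constant remains open.

Our framework counts cost by the number of outputs and keeps the design fixed as $n$ grows. It excludes conditional Monte Carlo, whose CDF estimator need not be a step function.

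## APPENDIX

Let $b(t)=\rho^2-(t-t_*)^2$ with $\rho>0$. Where $b\ge0$, define $\theta_b(t)\in[0,\pi/2]$ by $t=t_*-\rho\cos2\theta_b(t)$, so that $\sqrt{b(t)}=\rho\sin2\theta_b(t)$. The sum-to-product formulas give, for $t<t'$,

$$
\sqrt{b(t)}+\sqrt{b(t')}=(t'-t)\cot\big(\theta_b(t')-\theta_b(t)\big). \tag{4}
$$

For $b(t)=t(1-t)$ we have $\theta_b=\theta$.

**LEMMA A.1.** *Let $t<t'$, $b\ge0$ on $[t,t']$ and $0<\beta\le\pi/2$. Then $b(x)\ge(x-t)(t'-x)/\sin^2\beta$ on $[t,t']$ if and only if $\theta_b(t')-\theta_b(t)\le\beta$.*

PROOF. Put $x=t+z(t'-t)$. Then $b(x)=(1-z)b(t)+zb(t')+(x-t)(t'-x)$, so the inequality says that

$$
\frac{b(t)}z+\frac{b(t')}{1-z}\ge(t'-t)^2\cot^2\beta\qquad\text{for }0<z<1.
$$

The infimum of the left side is $(\sqrt{b(t)}+\sqrt{b(t')})^2$. Now apply (4). □

The next lemma shows that these angles add even when the strata overlap.

**LEMMA A.2.** *Let $h_1,\dots,h_k$ be continuous nondecreasing functions on $[0,1]$ with $h_i(0)=0$ and $h_i(1)=\ell_i>0$, and put $\ell=\sum_i\ell_i$. Let $\beta_i>0$ with $\beta=\sum_i\beta_i<\pi/2$. Let $b$ be a quadratic with leading coefficient $-1$, and define*

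$$
Q(x_1,\dots,x_k)=b\Big(\sum_ix_i\Big)-\sum_i\frac{x_i(\ell_i-x_i)}{\sin^2\beta_i}.
$$

*If $Q(h(\tau))\ge0$ for all $\tau\in[0,1]$, then $\theta_b(\ell)-\theta_b(0)\le\beta$.*

PROOF. The hypothesis gives $b\ge0$ on $[0,\ell]$, so $\theta_b$ is defined there. The identity

$$
\sin^2(s+t)-\sin^2s-\sin^2t=2\sin s\sin t\cos(s+t)
$$

shows that $\sum_i\sin^2\beta_i\le\sin^2\beta\le1$. By the Cauchy–Schwarz inequality, $(\sum_ix_i)^2\le\sum_ix_i^2/\sin^2\beta_i$, so $Q$ is convex.

We use induction on $k$, the case $k=1$ being Lemma A.1. Replacing $h_i(\tau)$ by $\ell_i-h_i(1-\tau)$ and $b(t)$ by $b(\ell-t)$ if necessary, assume that $t_*\ge\ell/2$.

*Step 1: some stratum can be placed at either end.* Let $e_i$ be the coordinate vectors. Suppose that for every $i$ there is $x_i\in(0,\ell_i]$ with $Q(x_ie_i)<0$. At some time $\sum_ih_i(\tau)/x_i=1$. Then $h(\tau)$ is a convex combination of the points $x_ie_i$, so $Q(h(\tau))<0$, a contradiction. After relabeling, therefore, $Q(xe_1)\ge0$ on $[0,\ell_1]$, and Lemma A.1 gives

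$$
\theta_b(\ell_1)-\theta_b(0)\le\beta_1. \tag{5}
$$

Put $\ell'=\ell-\ell_1$. The function $t\mapsto\sqrt{b(t)}+\sqrt{b(t+\ell_1)}$ is concave and symmetric about $t_*-\ell_1/2\ge\ell'/2$. Its value at $\ell'$ is thus at least its value at 0. By (4) and (5),

$$
\theta_b(\ell)-\theta_b(\ell')\le\beta_1. \tag{6}
$$

*Step 2: the first coordinate can be held constant.* Define

$$
y(\tau)=\sum_{i\ge2}h_i(\tau),\qquad \varphi(x,y)=b(x+y)-\frac{x(\ell_1-x)}{\sin^2\beta_1}.
$$

We claim that some $x^*\in[0,\ell_1]$ satisfies

$$
\varphi(x^*,y(\tau))\ge\varphi(h_1(\tau),y(\tau))\qquad\text{for all }\tau. \tag{7}
$$

By compactness it suffices to treat finitely many times $\tau_1<\dots<\tau_n$. We show by induction on $n$ that one of the values $h_1(\tau_i)$ works. The case $n=1$ is immediate.

Suppose that $x=h_1(\tau_i)$, with $i<n$, works for the first $n-1$ times but fails at $\tau_n$. Put $x'=h_1(\tau_n)\ge x$. Since $b$ is concave, $\varphi(x',y)-\varphi(x,y)$ is nonincreasing in $y$. It is positive at $y(\tau_n)$, hence at all earlier $y(\tau_j)$. So $x'$ works for all $n$ times, proving (7).

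*Step 3: the remaining strata can be merged.* By (7), the functions $h_2,\dots,h_k$ satisfy the hypothesis of the lemma with the quadratic $\varphi(x^*,\cdot)$. Put $\beta'=\beta-\beta_1$. The induction hypothesis and Lemma A.1 show that

$$
Q_2(x,y)=\varphi(x,y)-\frac{y(\ell'-y)}{\sin^2\beta'}
$$

is nonnegative on the segment $x=x^*$ of the rectangle $[0,\ell_1]\times[0,\ell']$.

Like $Q$, the function $Q_2$ is convex. The part of the rectangle where it is negative therefore lies on one side of this segment. Consequently $Q_2\ge0$ on the whole edge $x=\ell_1$ or on the whole edge $x=0$. In the first case, Lemma A.1 gives $\theta_b(\ell)-\theta_b(\ell_1)\le\beta'$, and we add (5). In the second, it gives $\theta_b(\ell')-\theta_b(0)\le\beta'$, and we add (6). □

We use the following conventions. In the upper bounds, $G$ denotes any finite number with $0<G\le G(\mathcal R)$. For Theorems 3.1, 3.2 and 4.2(ii), it suffices to prove the upper bounds for compact $\mathcal R\subset(0,1)$, since a general range can be approximated from inside.

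Write $\|\cdot\|$ for the $L^2$ norm, $\Pi$ for the orthogonal projection onto $\mathcal C$, and $U_j=F(X_j)$. By V1 and continuity of $F$, the measure $E\sum_jL_j\delta_{U_j}$ is uniform on $(0,1)$. Hence, for each $p$, $W(\xi_p)$ almost surely equals

$$
W_p\equiv B+\sum_jL_jI(U_j\le p).
$$

For $p\in\mathcal R$, this variable is square-integrable and $\|(1-\Pi)W_p\|\le\sigma(p)/\sqrt{rG}$.

**PROOF OF THEOREM 3.1.** Let $N=2rD$, and let $u_0<\dots<u_N$ cut $\mathcal R$ into intervals of equal angle. Put

$$
\Delta_i=W_{u_i}-W_{u_{i-1}},\qquad w_i=u_i-u_{i-1},\qquad q_i=P\{\Delta_i\ne0\},\qquad \zeta_i=\Delta_i/\|\Delta_i\|.
$$

At most $r$ of the $\Delta_i$ are nonzero in any replication, so $\sum_iq_i\le r$. For the same reason, any square-integrable $C$ satisfies

$$
\sum_i(E[C\zeta_i])^2\le\sum_iE[C^2I(\Delta_i\ne0)]\le r\|C\|^2.
$$

Summing over an orthonormal basis of $\mathcal C$ gives $\sum_i\|\Pi\zeta_i\|^2\le rD$.

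Since $E\Delta_i=w_i$, we have $\|\Delta_i\|^2\ge w_i^2/q_i$. Also, by (4),

$$
\|(1-\Pi)\Delta_i\|\le\frac{\sigma(u_{i-1})+\sigma(u_i)}{\sqrt{rG}}=\frac{w_i\cot(\Theta/N)}{\sqrt{rG}}.
$$

Thus $1-\|\Pi\zeta_i\|^2\le q_i\cot^2(\Theta/N)/(rG)$. Summing over $i$ yields $rD\le\cot^2(\Theta/N)/G$. The second inequality follows from $\cot x<1/x$. □

**PROOF OF THEOREM 3.2.** *Upper bounds.* We combine averaging along a curve, as in Ismagilov's [1968] bounds on widths, with an auxiliary function of the kind used in linear-programming bounds for energy [Cohn and Kumar 2007].

Let $K(t)=(2\pi)^{-1}\int\hat K(\omega)e^{i\omega t}d\omega$, where $0\le\hat K(\omega)\le\min(\mu,\omega^{-2})$, and put $c=\mu/K(0)^2$. We use two choices.

- For (i), take $\hat K(\omega)=\min(1,\omega^{-2})$. Then $\mu=1$, $K(0)=2/\pi$ and $c=\pi^2/4$.
- For (ii), take $K(t)=(1-|t|)_+^3/6\ge0$. Since $K''=(1-|t|)_+-\delta_0$, we have $\hat K(\omega)=\omega^{-2}[1-4\omega^{-2}\sin^2(\omega/2)]$. Also $\hat K\le\int K=1/12=\mu$, so $c=3$.

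For $h>0$, the function $K_h(t)=hK(t/h)$ satisfies $0\le\hat K_h(\omega)\le\min(\mu h^2,\omega^{-2})$.

Partition $\mathcal R$ into $J$ blocks and consider one block $(u,u']$. Let $w$ be its length, $\bar\sigma$ the supremum of $\sigma$ on it, and $N$ the number of $U_j$ in it. Sums over $j$ below are restricted to the block. The function

$$
a(p)=E\sum_jL_j^2I(U_j\le p)
$$

is continuous and strictly increasing on $[u,u']$, and is bounded by $\|W_{u'}-W_u\|^2<\infty$. Put $A=a(u')$ and $T_j=a(U_j)$. Then $E\sum_jL_j^2\delta_{T_j}$ is Lebesgue measure on $[0,A]$, and the Cauchy–Schwarz inequality gives $w^2\le A\,E[N]$.

Let $Z_\omega=\sum_jL_je^{i\omega T_j}$, and extend $\Pi$ to complex variables. Then

$$
\frac1{2\pi}\int\hat K_h\|Z_\omega\|^2d\omega=E\sum_{j,j'}L_jL_{j'}K_h(T_j-T_{j'})\ge hK(0)A, \tag{8}
$$

because the off-diagonal terms are absent in case (i) and nonnegative in case (ii). We bound separately the parts of $Z_\omega$ in $\mathcal C$ and orthogonal to it.

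Let $(C_l)$ be an orthonormal basis of $\mathcal C$. For bounded $g$ on $[0,A]$,

$$
\Big|E\Big[C_l\sum_jL_jg(T_j)\Big]\Big|^2\le E[C_l^2N]\int_0^A|g|^2.
$$

So $E[C_lZ_\omega]$ is the Fourier transform of a function with squared $L^2$ norm at most $E[C_l^2N]$. With $d=\sum_lE[C_l^2N]+\sqrt{rD}$, Plancherel's theorem gives

$$
\frac1{2\pi}\int\hat K_h\|\Pi Z_\omega\|^2d\omega\le\mu h^2d. \tag{9}
$$

Next put $R_t=(1-\Pi)W_{a^{-1}(t)}$, so that $\|R_t\|^2\le v\equiv\bar\sigma^2/(rG)$. Integration by parts gives

$$
(1-\Pi)Z_\omega=e^{i\omega A}R_A-R_0-i\omega\int_0^Ae^{i\omega t}R_t\,dt.
$$

By Minkowski's inequality, $\omega^2\hat K_h\le1$ and Plancherel's theorem,

$$
\frac1{2\pi}\int\hat K_h\|(1-\Pi)Z_\omega\|^2d\omega\le v\big(2\sqrt{hK(0)}+\sqrt A\big)^2. \tag{10}
$$

Choose $h=K(0)A/(2\mu d)$. Since $c\ge2$, (8)–(10) imply $A\le4cdv(1+d^{-1/2})^2$. Hence

$$
\frac w{\bar\sigma}\le2\big(1+(rD)^{-1/4}\big)\sqrt{\frac{c\,d\,E[N]}{rG}}.
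$$

Over the blocks, $\sum E[N]\le r$ and $\sum d\le rD+J\sqrt{rD}$. Therefore

$$
\sum_{\text{blocks}}\frac w{\bar\sigma}\le2\big(1+(rD)^{-1/4}\big)\sqrt{\frac{c\,(rD+J\sqrt{rD})}G}.
$$

Let $rD\to\infty$ and then refine the partition. The left side tends to $\int_{\mathcal R}dp/\sigma(p)=2\Theta$, which proves both upper bounds.

*Construction for (i).* Stratify on $U$, and fix a small $\epsilon>0$. Remove a piece of angle $\epsilon^2$ from each end of $\mathcal R$, and cut each piece into $\lceil\epsilon D\rceil$ strata of equal angle. Give allocation $1/D$ to each of these strata and to each of the at most two strata outside $\mathcal R$. By Lemma A.1, the gain on the two end pieces is at least $D/\epsilon^2$.

Cut the rest of $\mathcal R$ into a fixed number of strata. Let stratum $i$ have width $w_i$, and rescale $U$ on it to $V\in[0,1]$. Use as controls the stratum indicator multiplied by

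$$
1,\quad V,\quad \cos2\pi lV,\quad \sin2\pi lV\qquad(1\le l\le m_i).
$$

The Fourier series of the fractional part gives, in $L^2$,

$$
I(V\le x)=x-V+\frac12-\sum_{l\ge1}\frac{\sin2\pi l(V-x)}{\pi l}.
$$

Thus, at levels in stratum $i$,

$$
\psi_p^2\le\frac{w_i^2}{\gamma_i}\sum_{l>m_i}\frac1{2\pi^2l^2}\le\frac{w_i^2}{\pi^2\gamma_i(2m_i+1)}.
$$

Let $s_i$ be $w_i$ divided by the infimum of $\sigma$ on the stratum. Share the remaining allocation and dimensions in proportion to $s_i$, rounding the dimensions down to even integers. The gain on these strata is at least $(1-2\epsilon-o(1))^2\pi^2D/(\sum_is_i)^2$. Refining the partition and letting $\epsilon\to0$ makes $\sum_is_i\to2\Theta$, completing (i).

*Construction for (ii).* We use weighted systematic sampling. For $r>4$, put $\delta=\Theta/(r-4)$. When $\theta(p_0)-\delta\le\delta y\le\theta(p_1)+\delta$, define

$$
\Lambda(y)=\sin^2\big(\min\{(\delta y)_+,\pi/2\}\big).
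$$

Set $\Lambda=0$ to the left of this interval and $\Lambda=1$ to its right. The function $\chi(y)=\int_y^{y+1}\Lambda$ increases continuously from 0 to 1, and does so strictly where $0<\chi<1$.

Let $V$ be uniform on $[0,1]$. To each $z\in V+\mathbb Z$ assign the weight $L_z=\Lambda(z+1)-\Lambda(z)$ and, if this is positive, the output $X_z=F^{-1}(\chi(z))$. At most $r$ weights are positive. Also,

$$
E\sum_zL_zI(X_z\le x)=\int\chi'(z)\,I(\chi(z)\le F(x))\,dz=F(x),
$$

so this is an $(r,1)$-design.

For $p=\chi(y)\in\mathcal R$, the sum defining $W_p$ telescopes, and $W_p$ is distributed as $\Lambda(y+V)$. The window $[\delta y,\delta(y+1)]$ contains $\theta(p)$, so the displayed formula for $\Lambda$ holds throughout it.

Suppose first that the window lies in $[0,\pi/2]$. Write $\delta(y+V)=s+\eta$, with $\eta$ uniform on $[-\delta/2,\delta/2]$. Then

$$
\begin{aligned}
4\psi_p^2&=\cos^2 2s\;\mathrm{Var}(\cos2\eta)+\sin^2 2s\;E\sin^2 2\eta,\\
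4p(1-p)&=\cos^2 2s\;[1-(E\cos2\eta)^2]+\sin^2 2s.
\end{aligned}
$$

Here $E\sin^2 2\eta\le\delta^2/3$, and the ratio of the two coefficients of $\cos^2 2s$ is asymptotic to $\delta^2/15$.

If instead the window contains 0, put $t=y+1\in(0,1]$. Then $p=\delta^2t^3/3$ and $EW_p^2=\delta^4t^5/5$, each up to a factor $1+O(\delta^2)$, uniformly in $t$. Hence

$$
\frac{\psi_p^2}{p(1-p)}=\delta^2\Big(\frac{3t^2}5-\frac{t^3}3+O(\delta^2)\Big)\le\delta^2\Big(\frac4{15}+O(\delta^2)\Big).
$$

A window containing $\pi/2$ is handled symmetrically. For large $r$, therefore, $G(\mathcal R)\ge3/(r\delta^2)\sim3r/\Theta^2$. □

**PROOF OF THEOREM 4.1.** Suppose that $G>1/(k\sin^2(\Theta/k))$. Since $k\sin^2(\Theta/k)\le\sin^2\Theta\le1$, we have $G>1$. For the strata meeting $\mathcal R$, put $\beta_i=\arcsin\sqrt{\gamma_i/G}$. Then

$$
\sum_i\sin^2\beta_i<k\sin^2(\Theta/k). \tag{11}
$$

Among $k$ nonnegative angles with sum $\Theta\le\pi/2$, equal angles minimize the sum of squared sines. Indeed, $\sin^2s+\sin^2t=1-\cos(s+t)\cos(s-t)$, so averaging two angles never increases the sum. A minimizer of least Euclidean norm must therefore have equal entries. It follows that $\sum_i\beta_i<\Theta$. Otherwise we could scale the angles down, pad them with zeros, and contradict (11).

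For these strata, set $h_i(p)=H_i(p)-H_i(p_0)$ and $\ell_i=h_i(p_1)$. The $h_i$ are continuous and nondecreasing, with sum $p-p_0$. By (2) and continuity, for $p_0\le p\le p_1$,

$$
\sum_i\frac{h_i(p)[\ell_i-h_i(p)]}{\sin^2\beta_i}\le G\psi_p^2\le p(1-p).
$$

Lemma A.2, with time rescaled and $b(t)=(p_0+t)(1-p_0-t)$, gives $\Theta\le\sum_i\beta_i$. This contradiction proves (3).

For the stated design, a level $p$ in the stratum $(u,u']$ has $\psi_p^2=(p-u)(u'-p)/\gamma_i$. By Lemma A.1 this is at most $p(1-p)\sin^2(\Theta/k)/\gamma_i$. Finally, $\gamma_i$ tends to $1/k$, and equals $1/k$ when $\mathcal R=(0,1)$. □

**PROOF OF THEOREM 4.2.** Call a level *type 1* if $\psi_p^2\le\sigma^2(p)/G$, and *type 2* if $\psi_p'^2\le\sigma^2(p)/G$. Every level in $\mathcal R$ has at least one type. The measure $\sum_iE_i[L\,\delta_U]$ is uniform, so $U$ has no atoms on $\{L>0\}$.

(i) Suppose that $G>1$. With $q=P_1\{U\le p\}\in(0,1)$, the Cauchy–Schwarz inequality gives

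$$
\psi_p^2\ge p^2\,\frac{1-q}q,\qquad \psi_p'^2\ge(1-p)^2\,\frac q{1-q}.
$$

Thus $\psi_p\psi_p'\ge\sigma^2(p)$, and no level has both types. Both variances are lower semicontinuous in $p$ by Fatou's lemma, so the levels of each type form a closed subset of $(0,1)$. By connectedness, all levels have the same type. This contradicts Theorem 3.1 with $r=D=1$.

(ii) Theorem 4.1, with $k-2$ strata inside $\mathcal R$, gives the lower bound. For the upper bound we may assume that $G\to\infty$. Fix $0<\eta<1/4$ and a partition of $\mathcal R$ into blocks.

Each block can be covered, except for length at most $G^{-1/2}$, by at most two disjoint cells whose endpoints share a type. To see this, choose a type of the block's left endpoint. Cut near the supremum of the levels in the block having that type. All later levels in the block have the other type.

For such a cell $(u,u']$, put $Z=L\,I(u<U\le u')$ and $z_i=E_iZ$, so that $\sum_iz_i=u'-u$. Let $\mathrm{sd}_i$ denote standard deviation under $P_i$. By (1) and the triangle inequality,

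$$
\sum_i\mathrm{sd}_i(Z)\le\Big(\sum_i\frac{\mathrm{Var}_iZ}{\gamma_i}\Big)^{1/2}\le\frac{\sigma(u)+\sigma(u')}{\sqrt G}\le G^{-1/2}.
$$

Say that stratum $i$ is *attached* to the cell if $\mathrm{sd}_i(Z)<\eta z_i$. The unattached strata contribute at most $\eta^{-1}G^{-1/2}$ to $\sum_iz_i$. An attached stratum has $P_i\{Z>0\}>1-\eta^2>1/2$, so it is attached to no other cell.

For an attached stratum, choose $p$ in the cell so that $\{U\le p\}$ splits $\{Z>0\}$ into two parts of equal $P_i$-probability. For every constant $s$, with norms taken under $P_i$,

$$
\begin{aligned}
\|L\,I(U\le p)-s\|&\ge\|(z_iI(U\le p)-s)\,I(Z>0)\|-\eta z_i\\
&\ge z_i\Big(\tfrac12\sqrt{1-\eta^2}-\eta\Big)\ge z_i\Big(\tfrac12-2\eta\Big).
\end{aligned}
$$

The same bound holds with $I(U>p)$. Whichever type $p$ has, (1) therefore gives $z_i(\frac12-2\eta)\le\bar\sigma\sqrt{\gamma_i/G}$, where $\bar\sigma$ is the supremum of $\sigma$ on the block. Summing over attached strata, and writing $w$ for the length of a block,

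$$
\Big(\frac12-2\eta\Big)\sum_{\text{blocks}}\frac{w-3\eta^{-1}G^{-1/2}}{\bar\sigma}\le\sum_{i=1}^k\sqrt{\frac{\gamma_i}G}\le\sqrt{\frac kG}.
$$

Let $k\to\infty$, then refine the partition and let $\eta\to0$. The left side tends to $\Theta$, as required. □

**PROOF OF THEOREM 5.1.** Put $t=\log(p/(1-p))$, so that $dt=dp/\sigma^2(p)$. For CV, take the controls $C_l$ centered and orthonormal, and set $M_l(p)=E[C_lI(U\le p)]$. Then

$$
1-1/G(p)=\sum_lM_l^2(p)/\sigma^2(p).
$$

Each $M_l$ vanishes at 0 and 1. Since $M_l'(u)=E[C_l\mid U=u]$, we also have $\int M_l'^2\le1$.

We now use the inequality of Nehari [1949], whose proof is short. For smooth compactly supported $M$, write $M(p)=\sigma(p)g(t)$. Integration by parts, with $\sigma''=-1/(4\sigma^3)$, gives

$$
\int_0^1M'^2\,dp=\int_{\mathbb R}\Big(g'^2+\frac{g^2}4\Big)dt,\qquad \int_0^1\frac{M^2}{\sigma^4}\,dp=\int_{\mathbb R}g^2\,dt.
$$

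Thus $\int M^2/\sigma^4\le4\int M'^2$. This extends to each $M_l$ by density and Fatou's lemma, proving the bound $4m$. To approach equality, take $m$ increasingly wide dilations $g_l$ of a smooth bump, translated to have disjoint supports. Use the controls $M_l'(U)$, where $M_l=\sigma g_l$.

For an antithetic pair with $U'=F(X')$, the bound $P\{U\le p,U'\le p\}\ge(2p-1)_+$ gives

$$
1-\frac1{G(p)}=\frac{p^2-P\{U\le p,\ U'\le p\}}{p(1-p)}\le e^{-|t|}.
$$

The right side integrates to 2, and equality holds when $U'=1-U$. □

## REFERENCES

AVRAMIDIS, A. N. AND WILSON, J. R. 1998. Correlation-induction techniques for estimating quantiles in simulation experiments. *Operations Research 46*, 574–591.

BETTELS, S. AND WEBER, S. 2024. An integrated approach to importance sampling and machine learning for efficient Monte Carlo estimation of distortion risk measures in black box models. arXiv:2408.02401.

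CANNAMELA, C., GARNIER, J., AND IOOSS, B. 2008. Controlled stratification for quantile estimation. *Annals of Applied Statistics 2*, 1554–1580.

CHU, F. AND NAKAYAMA, M. K. 2012. Confidence intervals for quantiles when applying variance-reduction techniques. *ACM Transactions on Modeling and Computer Simulation 22*, 2.

COHN, H. AND KUMAR, A. 2007. Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society 20*, 99–148.

CORLAY, S. AND PAGÈS, G. 2015. Functional quantization-based stratified sampling methods. *Monte Carlo Methods and Applications 21*, 1–32.

GLASSERMAN, P., HEIDELBERGER, P., AND SHAHABUDDIN, P. 2000. Variance reduction techniques for estimating value-at-risk. *Management Science 46*, 1349–1364.

GLYNN, P. W. 1996. Importance sampling for Monte Carlo estimation of quantiles. In *Proceedings of the 2nd St. Petersburg Workshop on Simulation*, 180–185.

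HESTERBERG, T. C. 1995. Weighted average importance sampling and defensive mixture distributions. *Technometrics 37*, 185–194.

HESTERBERG, T. C. AND NELSON, B. L. 1998. Control variates for probability and quantile estimation. *Management Science 44*, 1295–1312.

HSU, J. C. AND NELSON, B. L. 1990. Control variates for quantile estimation. *Management Science 36*, 835–851.

ISMAGILOV, R. S. 1968. On $n$-dimensional diameters of compacts in a Hilbert space. *Functional Analysis and Its Applications 2*, 125–132.

NEHARI, Z. 1949. The Schwarzian derivative and schlicht functions. *Bulletin of the American Mathematical Society 55*, 545–551.

OWEN, A. B. AND ZHOU, Y. 2000. Safe and effective importance sampling. *Journal of the American Statistical Association 95*, 135–143.
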